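\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\begin{document}

\begin{frontmatter}

\title{A short proof of local exponential stability for a bipedal robot
with inertial disc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Nonlinear control, Bipedal walking, Hybrid model, Poincar\'{e} map,
High gain
\end{keyword}

\begin{abstract}
Novaes, Pereira da Silva and Rouchon proposed a feedback for planar bipeds
carrying an inertial disc, and showed that its gains can be tuned to make
the Poincar\'{e} map a local contraction. We give a simpler proof under the
same hypotheses: the planned step is hybrid invariant, has nonzero length
and meets the ground transversally. All the gains are tied to one number
$\lambda$, and the transition matrix of the original proof is replaced by
one differential inequality for a sum of squares. A step then reduces small
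errors by a factor exponential in $\lambda$, while the impact and the
changes of variables cost only a power of $\lambda$. For large $\lambda$,
and provided the linearizing feedback exists, the gait is locally
exponentially stable, the disc position being ignored.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A biped with point feet cannot apply a torque to the ground. During a step
its angular momentum about the supporting foot is changed by gravity alone,
so a controller can correct this momentum only indirectly. Each step also
ends with an impact, which may amplify whatever error is left.

In \cite{Westervelt2007} these difficulties are handled by making the shape
of the robot a function of its absolute orientation, and by studying the
return map from one impact to the next. An inertial disc gives more
freedom, because its angle does not need to be controlled. This design goes
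back to \cite{Kieffer1993}; see also \cite{Spong2000} and
\cite{Rouchon2003}.

The two ideas are combined in \cite{Novaes2013}, where one feedback
regulates the shape, the speed and the angular momentum. The main theorem
there says that the return map is regular and that suitable gains make it
locally contracting. Its proof linearizes the impact and the flow, follows
the perturbation of the limits of integration, solves for a transition
matrix with nine nonzero blocks, and discusses their size as four gains
vary. The same class of robots is the subject of the thesis
\cite{Novaes2016}, of which we have seen only the abstract.

The general high gain results do not give this theorem directly. The
reduction of \cite{Morris2009}, applied to the manifold on which the shape
is correct, leaves a two-dimensional return map whose stability must still
be proved. The method of \cite{Ames2014} uses a Lyapunov function that
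decays rapidly at every instant. Here, when the shape is correct and the
center of mass is above the supporting foot, no input can change the rate
of the momentum error, which is zero.

We prove the theorem from a single inequality, whose decay rate is allowed
to vanish at such instants. Only the integral of the rate over a step
matters, and it is positive because the center of mass cannot be above both
feet at once. No linearized equation is written or solved.

The model, the feedback and the error coordinates are those of
\cite{Novaes2013}. The principle that exponential decay overcomes a
polynomial loss at the impact appears in that paper and in \cite{Ames2014},
where velocity errors are also rescaled by the gain. Bounding a norm by
integrating a variable rate is classical \citep{Wazewski1948}, and the
positivity of the integral is analogous to persistent excitation in
adaptive control. Our contribution is a choice of gains and of norm for
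which these ideas give the whole contraction estimate at once.

Section~\ref{sec:model} recalls the model and section~\ref{sec:control} the
nominal step and the feedback. Section~\ref{sec:stability} contains the
theorem and its proof, which uses no stability result from the works above.

\section{Dynamic Model}\label{sec:model}

We work under the robot, gait and impact hypotheses that \cite{Novaes2013}
take from \citet[pp.~48--50]{Westervelt2007}, and state below the ones that
are used. All data are smooth, and $|\cdot|$ is the Euclidean norm.

The robot is a planar chain of $N$ rigid links with $N-1$ actuated joints
and two unactuated point feet. Its coordinates are the disc angle $q_d$,
the other relative angles $\mathbf{q}_r\in\mathbb{R}^{N-2}$, and one
absolute angle $q_N$. The angle $q_d$ is cyclic and is discarded. With
$\sigma_N$ the angular momentum about the stance foot, the state is
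\[
\mathbf{x}=(\mathbf{q}_r,\,q_N,\,\sigma_N,\,\dot{\mathbf{q}}_r,\,\dot q_N).
\]
Between impacts, whatever the joint torques,
\begin{equation}\label{eq:momentum}
\dot\sigma_N=-G_N(\mathbf{q}_r,q_N).
\end{equation}
The right side is the moment of gravity about the stance foot. It vanishes
exactly when the center of mass is on the vertical through that foot.

Valid states satisfy $p_2(\mathbf{q}_r,q_N)\ge0$, where $p_2$ measures the
clearance of the swing foot. An impact occurs on
\[
\mathcal{S}=\{\mathbf{x}\mid p_2=0,\ \dot p_2<0\}
\]
and resets the state to $\mathbf{x}^+=\Delta(\mathbf{x}^-)$. The smooth map
$\Delta$ does not depend on the controller. It changes the velocities and
exchanges the roles of the legs, but moves no link.

Two of the gait hypotheses will be needed for the nominal step.
\begin{itemize}
\item[(G1)] The swing foot is off the ground between impacts, and the gait
is transversal: $p_2>0$ inside the step, $\dot p_2>0$ at its beginning and
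$\dot p_2<0$ at its end.
\item[(G2)] The swing foot lands strictly ahead of the stance foot, on
level ground.
\end{itemize}

\section{Trajectory and control law}\label{sec:control}

\subsection{Tying the shape to the orientation}

A step is planned through three smooth functions of $q_N$: a shape
$\mathbf{h}_r^{ref}$, a speed $V>0$ and a momentum $S$. A prime denotes
$d/dq_N$. Put
\begin{align*}
\mathbf{h}_r&=\mathbf{q}_r-\mathbf{h}_r^{ref}(q_N),\\
k_2(\mathbf{h}_r,q_N)&=-G_N(\mathbf{h}_r+\mathbf{h}_r^{ref}(q_N),q_N),
\end{align*}
so that $\dot\sigma_N=k_2$. The momentum reference is obtained by
integrating
\begin{equation}\label{eq:reference}
S'(q_N)V(q_N)=k_2(0,q_N).
\end{equation}
When the decoupling matrix of the output $(\mathbf{h}_r,q_N)$ is
invertible, input-output linearization gives torques for which
\begin{equation}\label{eq:linearized}
\ddot{\mathbf{h}}_r=\mathbf{v}_r,\qquad \ddot q_N=v_N,
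\end{equation}
with new inputs $\mathbf{v}_r$ and $v_N$.

\subsection{The closed loop}

The gains are positive definite matrices $K_P,K_V$ and positive numbers
$\beta_0,\gamma$. Let $\kappa=\gamma/\beta_0$ and
\[
b=\sigma_N-S,\qquad c=\dot q_N-V-\kappa S'b .
\]
The feedback of \cite{Novaes2013} is
\begin{equation}\label{eq:feedback}
\begin{aligned}
\mathbf{v}_r&=-K_P\mathbf{h}_r-K_V\dot{\mathbf{h}}_r,\\
v_N&=V'\dot q_N+\gamma S'b-\beta_0(\dot q_N-V)
+\kappa\tfrac{d}{dt}(S'b).
\end{aligned}
\end{equation}
The last derivative is a function of the state, since
$\dot b=k_2-S'\dot q_N$. Substituting $\dot q_N=V+c+\kappa S'b$ and using
(\ref{eq:reference}), the closed loop becomes
\begin{equation}\label{eq:closed}
\begin{aligned}
\ddot{\mathbf{h}}_r&=-K_P\mathbf{h}_r-K_V\dot{\mathbf{h}}_r,\\
\dot b&=-\kappa (S')^2b+r,\\
\dot c&=-\beta_0c,
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:r}
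r=k_2(\mathbf{h}_r,q_N)-k_2(0,q_N)-S'c .
\end{equation}
We use two error vectors,
\[
\mathbf{y}=(\mathbf{h}_r,\dot{\mathbf{h}}_r,b,c),\qquad
\mathbf{e}=(\mathbf{h}_r,\dot{\mathbf{h}}_r,b,\dot q_N-V).
\]
Together with $q_N$, either one is a system of coordinates for
$\mathbf{x}$. The definition of $\mathbf{e}$ does not involve the gains.

\subsection{The nominal step and its return map}

Let
\[
\mathcal{W}=\{\mathbf{h}_r=\dot{\mathbf{h}}_r=0\},\qquad
\mathcal{Z}=\{\mathbf{y}=0\}=\{\mathbf{e}=0\}.
\]
Both are invariant under (\ref{eq:closed}). They are called hybrid
invariant if they also meet $\mathcal{S}$ and $\Delta$ sends these
intersections back into them. The curve $\mathcal{Z}$ then carries the
nominal step $\bar{\mathbf{x}}(t)$, $0\le t\le T$. Along it $\dot q_N=V$,
the angle $q_N$ increases from $\bar q_N^+$ to $\bar q_N^-$, and
\[
\bar{\mathbf{x}}(T)\in\mathcal{S},\qquad
\Delta(\bar{\mathbf{x}}(T))=\bar{\mathbf{x}}(0).
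\]
This step is the same for all gains. We fix a compact interval $J$ on which
the references are defined, with $[\bar q_N^+,\bar q_N^-]$ in its interior.

The Poincar\'{e} map $\mathcal{P}$ takes a point of $\mathcal{S}$, applies
$\Delta$, and follows the closed loop to the next impact.

\section{Stability of the nominal step}\label{sec:stability}

\begin{thm}\label{thm:main}
Assume the hypotheses of section~\ref{sec:model}, and let
$\mathbf{h}_r^{ref}$, $V$ and $S$ be references as in
section~\ref{sec:control} for which $\mathcal{W}$ and $\mathcal{Z}$ are
hybrid invariant.

(a) For all gains, $\mathbf{y}$ is a chart of $\mathcal{S}$ near
$\bar{\mathbf{x}}(T)$, the map $\mathcal{P}$ is defined and smooth on a
neighborhood $\mathcal{S_P}$ of $\mathbf{y}=0$, and $\mathcal{P}(0)=0$.

(b) There are $C,\mu>0$ such that, for every $\lambda\ge1$, the gains
\begin{equation}\label{eq:gains}
K_P=2\lambda^2I,\quad K_V=2\lambda I,\quad
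\beta_0=\lambda,\quad \gamma=\lambda^2
\end{equation}
give
\begin{equation}\label{eq:bound}
\|D\mathcal{P}(0)\|\le C\lambda^3\exp(-\mu\lambda).
\end{equation}
Given $\rho\in(0,1)$, for each large enough $\lambda$ there is a ball
$\mathcal{S_C}\subset\mathcal{S_P}$ centered at $0$ which $\mathcal{P}$
maps into itself with Lipschitz constant at most $\rho$.
\end{thm}

\begin{cor}\label{cor:main}
Assume also that the decoupling matrix is invertible, and use
(\ref{eq:feedback}) and (\ref{eq:gains}) with $\lambda$ large enough. Let
$d(t)$ be the distance from $\mathbf{x}(t)$, which omits the disc position,
to the nominal step. There are a neighborhood $\mathcal{U}$ of that step
and $C_0,\alpha>0$ such that the solution from any valid state in
$\mathcal{U}$ exists for all $t\ge0$ and satisfies
$d(t)\le C_0\exp(-\alpha t)\,d(0)$.
\end{cor}

\begin{pf}
\emph{Regularity.} This is the usual transversality argument. By (G1), the
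$q_N$ axis $\mathcal{Z}$ crosses $\mathcal{S}$ transversally at
$\bar{\mathbf{x}}(T)$, so $\mathbf{y}$ and $\mathbf{e}$ are both charts of
$\mathcal{S}$ there. Let the flow continue through $\mathcal{S}$. For a
small $\delta>0$, every solution starting close enough to
$\bar{\mathbf{x}}(0)$ has $\dot p_2>0$ on $[0,\delta]$, $p_2>0$ on
$[\delta,T-\delta]$, and $\dot p_2<0$ on $[T-\delta,T+\delta]$. Its first
impact is therefore the unique zero of $p_2$ in the last interval, which
exists and is smooth in the initial state by the implicit function theorem.
Composing with $\Delta$, the duration $\tau(\mathbf{y})$ of the step and
its end point $\mathcal{P}(\mathbf{y})$ are smooth near $0$, with
$\tau(0)=T$ and $\mathcal{P}(0)=0$. This proves (a).

\emph{The continuous phase.} Take the gains (\ref{eq:gains}), so that
$\kappa=\lambda$, and put
\[
\mathbf{w}=\mathbf{h}_r+\dot{\mathbf{h}}_r/\lambda,\qquad
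\mathbf{z}=(\mathbf{h}_r,\mathbf{w},b,c).
\]
Equations (\ref{eq:closed}) read
\begin{align*}
\dot{\mathbf{h}}_r&=-\lambda(\mathbf{h}_r-\mathbf{w}),&
\dot b&=-\lambda(S')^2b+r,\\
\dot{\mathbf{w}}&=-\lambda(\mathbf{h}_r+\mathbf{w}),&
\dot c&=-\lambda c .
\end{align*}
On the region $R=\{q_N\in J,\ |\mathbf{h}_r|\le1\}$, formula (\ref{eq:r})
gives $|r|\le M|\mathbf{z}|$ with $M$ independent of $\lambda$. Let
$m=\min\{1,(S')^2\}$. The terms in $\mathbf{h}_r\cdot\mathbf{w}$ cancel,
and on $R$
\begin{align}
\tfrac12\tfrac{d}{dt}|\mathbf{z}|^2
&=-\lambda\left(|\mathbf{h}_r|^2+|\mathbf{w}|^2+(S')^2b^2+c^2\right)+br
\nonumber\\
&\le\left(M-\lambda m(q_N)\right)|\mathbf{z}|^2 .\label{eq:key}
\end{align}
For fixed $\lambda$, the step that follows an impact at a small
$\mathbf{y}$ stays in $R$. By (\ref{eq:key}), it multiplies $|\mathbf{z}|$
by at most
\[
E(\mathbf{y})=\exp\int_0^{\tau(\mathbf{y})}
\left(M-\lambda m(q_N(t))\right)dt .
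\]
The function $E$ is continuous, and $E(0)=\exp(MT-\mu\lambda)$, where
\[
\mu=\int_0^T m(\bar q_N(t))\,dt
\]
is computed on the nominal step and does not depend on $\lambda$.

We claim that $\mu>0$. Otherwise $S'$ vanishes on the whole nominal step,
and by (\ref{eq:reference}) so does $G_N$. The center of mass is then on
the vertical through the stance foot both just before and just after the
impact. Since the impact exchanges the feet and moves nothing, both feet
are on this vertical, contrary to (G2).

\emph{The impact.} The map $\mathbf{e}^-\mapsto\mathbf{e}^+$ is smooth,
fixes $0$ and does not involve the gains. Hence
$|\mathbf{e}^+|\le L|\mathbf{e}^-|$ near $0$, with $L$ independent of
$\lambda$. Moreover,
\[
\dot{\mathbf{h}}_r=\lambda(\mathbf{w}-\mathbf{h}_r),\qquad
\dot q_N-V=c+\lambda S'b .
\]
So for $q_N\in J$ and $\lambda\ge1$, each of $|\mathbf{y}|$,
$|\mathbf{e}|$, $|\mathbf{z}|$ is at most $A\lambda$ times any of the
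others, with $A$ independent of $\lambda$.

\emph{The return map.} Pass from $\mathbf{y}$ to $\mathbf{e}$, apply the
impact, pass to $\mathbf{z}$, follow the step, and return to $\mathbf{y}$.
For small $\mathbf{y}$ the five factors give
\[
|\mathcal{P}(\mathbf{y})|\le(A\lambda)^3L\,E(\mathbf{y})\,|\mathbf{y}| .
\]
Dividing by $|\mathbf{y}|$ and letting $\mathbf{y}\to0$ proves
(\ref{eq:bound}) with $C=A^3L\exp(MT)$. For large $\lambda$ this bound is
less than $\rho$. Then $\|D\mathcal{P}\|\le\rho$ on a ball $\mathcal{S_C}$
about $0$, by continuity, and the mean value inequality completes the proof
of (b).\qed
\end{pf}

To obtain the corollary, fix $\rho$ and $\lambda$ as in (b); constants may
now depend on them. Under the linearizing feedback the robot obeys
(\ref{eq:closed}). Shrink $\mathcal{S_C}$ so that the steps issued from it
last between $T/2$ and $2T$ and stay in $R$ with $\dot q_N>0$. The
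transversality argument also applies from any point of the nominal step.
Thus, from every valid state in some neighborhood $\mathcal{U}$ of that
step, the solution first meets $\mathcal{S}$ in $\mathcal{S_C}$, within
time $2T$, and until then stays in $R$ with $\dot q_N>0$. By (b) it
continues for all time.

Measure $d$ in the coordinates $(q_N,\mathbf{y})$, where the nominal step
is $[\bar q_N^+,\bar q_N^-]\times\{0\}$, and let $\mathbf{y}_j$ be the
error just before impact number $j$. By (\ref{eq:key}), the error
$|\mathbf{y}(t)|$ is $O(d(0))$ up to the first impact and
$O(|\mathbf{y}_j|)$ during the step after impact $j$. By (b),
$|\mathbf{y}_j|\le\rho^{j-1}|\mathbf{y}_1|$. The angle $q_N$ is increasing
between impacts, and at impact $j$ it jumps from
$\bar q_N^-+O(|\mathbf{y}_j|)$ to $\bar q_N^++O(|\mathbf{y}_j|)$. Hence
$d(t)\le C_1\rho^{j}d(0)$ for some $C_1$, where $j\ge0$ is the number of
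impacts up to time $t$. Since $t\le2T(j+1)$, the corollary follows with
$C_0=C_1/\rho$ and $\alpha=\log(1/\rho)/(2T)$.\qed

\begin{rem}
The inequality $\mu>0$ cannot be avoided. If $S'$ vanished on the whole
step, adding a constant to $\sigma_N$ would give another periodic solution,
because the impact preserves such an offset
\citep[section~2]{Novaes2013}. For any gains, $\mathcal{P}$ would then have
a line of fixed points. The original proof needs the same fact for its
integral $\psi=\int_0^T(S')^2dt$, for which only $\psi\ge0$ is recorded
there.
\end{rem}

\section{Conclusions}

With the gains (\ref{eq:gains}), the contraction theorem of
\cite{Novaes2013} follows from inequality (\ref{eq:key}) and a Lipschitz
bound on the impact. The proof also gives an explicit tuning rule and the
rate (\ref{eq:bound}), and shows that a nonzero step length is what allows
the angular momentum to be corrected. As in the original theorem, the
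conclusion is local. The neighborhoods depend on $\lambda$, and actuator
limits are not taken into account.

\end{document}
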